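# Limit Theorems for Distance Averages of Random Sets with an Estimated Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Baddeley–Molchanov distance average of a random closed set is a level set of its mean distance function, at a threshold chosen to minimise a uniform or $L^p$ discrepancy. The known limit theorem for its empirical version assumes that the estimated threshold has a weak limit. We determine this limit for i.i.d. sets with square integrable distance functions in a compact convex window.

For the uniform metric and the metric distance function, the threshold obeys a minimax formula and is always $\sqrt n$-consistent. We give a necessary and sufficient condition for its joint weak convergence with the empirical distance function, and an example where no limit exists. For the $L^p$ metrics, $1<p<\infty$, the threshold is shown to be asymptotically normal, with an explicit influence function. This requires a regular $C^2$ level surface, a separated non-degenerate minimum, almost sure differentiability at almost every point of that surface and, for $p<2$, an integrability condition. Limit laws for the Hausdorff error follow under regularity conditions on the optimal level.

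*AMS Subject Classification (2020):* 60D05, 62G20, 60F05.

*Keywords & Phrases:* distance average; distance function; empirical process; Hausdorff metric; level set; medial axis; random closed set.

## 1. Introduction

This paper concerns the large sample behaviour of the distance average, a mean for random closed sets defined by Baddeley and Molchanov [3]. One averages the distance function of a random set $X$ and then selects the level set $\overline X$ of this average whose own distance function fits it best. The fit is measured in the uniform metric or in an $L^p$ metric [2]. The construction does not convexify $X$. It has been used for binary images and for excursion sets of Gaussian fields [1].

The empirical version $\overline X_n^*$ has two sources of error, since both the mean distance function $\bar d$ and the optimal threshold $\bar\varepsilon$ are replaced by estimates $d_n^*$ and $\bar\varepsilon_n^*$. For the uniform metric, Theorem 6.4 of [3] gives consistency if the optimal threshold is unique and $\bar d$ has no local minimum at a positive level. Theorem 6.6 of [3] gives a limit law for the Hausdorff distance $\rho_{\rm H}(\overline X_n^*,\overline X)$, *provided that* the normalised function $d_n^*-\bar d-(\bar\varepsilon_n^*-\bar\varepsilon)$ converges weakly. This hypothesis is not verified there, and no rate is found for $\bar\varepsilon_n^*$.

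Later work mostly deals with a known level. Molchanov [13] proved a limit theorem for plug-in level sets. Jankowski and Stanberry [11] fix the zero level of the signed distance function and construct confidence regions, and Dambrine and Puig [7] obtain error estimates and limit theorems for the same mean. The Vorob'ev expectation also has an estimated level, and a consistent estimator for it is given in [10]. To our knowledge, neither a rate nor a limit law has been established for $\bar\varepsilon_n^*$.

Here we derive the behaviour of $\bar\varepsilon_n^*$ from conditions on the distribution of $X$. For the uniform metric and the metric distance function, the optimal threshold is always unique and $|\bar\varepsilon_n^*-\bar\varepsilon|\le\sup|d_n^*-\bar d|$. Its joint weak convergence with $d_n^*$ is equivalent to the existence of certain directional derivatives. These exist if $\bar d$ is subanalytic, and they are given by an explicit formula under smoothness and non-degeneracy conditions. They may fail to exist even for a random set with two values that satisfies the regularity assumptions of [3, Theorem 6.6].

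The $L^p$ metrics are not covered by the limit theorems of [3], and they need a different method. For the metric and the signed distance function we show that $\bar\varepsilon_n^*$ is asymptotically normal and find the limit law of $\sqrt n\,\rho_{\rm H}(\overline X_n^*,\overline X)$. The assumptions are those listed in the abstract, and they are stated precisely in Section 5.2. Neither convexity of $\overline X$ nor smoothness of the realisations of $X$ is needed. The influence function involves derivatives of the distance function on $\partial\overline X$, so the delta method in the uniform norm does not apply in general. The main step is a second-order expansion of the distance to a level set under rough random perturbations, which includes a contribution from the medial axis.

We do not treat $p=1$, or the limit law of $\overline X_n^*$ when $\bar\varepsilon$ is a local minimum value of $\bar d$.

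Section 2 fixes the setting. Section 3 studies the threshold for the uniform metric. The second-order expansion is proved in Section 4. Section 5 contains the limit theorems and examples.

## 2. Distance Averages and Their Empirical Counterparts

Throughout, $W\subset\mathbb R^m$ is a compact convex window with non-empty interior, and $\|\cdot\|$ is the uniform norm on $W$. We write $\rho(x,F)$ for the Euclidean distance from $x$ to $F$, $B_r(y)$ for a closed ball, $\mu$ for the Lebesgue measure and $\mathcal H$ for the $(m-1)$-dimensional Hausdorff measure. The positive constants $C$ and $c$ may change from line to line.

The function $d(x,F)$ is either the *metric* distance function $\rho(x,F)$ or the *signed* distance function $\rho(x,F)-\rho(x,F^c)$. Both are 1-Lipschitz in $x$. Let $X,X_1,X_2,\dots$ be i.i.d. random closed sets such that $\mathbf E\,d(x,X)^2<\infty$ for some, and hence all, $x$. Put
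$$\bar d(x)=\mathbf E\,d(x,X),\qquad d_n^*(x)=\frac1n\sum_{i=1}^n d(x,X_i),\qquad \zeta_n=\sqrt n\,(d_n^*-\bar d),$$
$$X(\varepsilon)=\{x\in W:\bar d(x)\le\varepsilon\},\qquad X_n^*(\varepsilon)=\{x\in W:d_n^*(x)\le\varepsilon\}.$$

Let $\mathfrak m_W$ be the uniform or the $L^p$ metric on $W$. Following [3], $\bar\varepsilon$ is the smallest minimum point of $\mathfrak m_W(d(\cdot,X(\varepsilon)),\bar d)$ over the levels with $X(\varepsilon)\ne\emptyset$. The *distance average* is $\overline X=X(\bar\varepsilon)$. The threshold $\bar\varepsilon_n^*$ and the set $\overline X_n^*=X_n^*(\bar\varepsilon_n^*)$ are defined in the same way from $d_n^*$.

In the $L^p$ case the infimum need not be attained. We then assume that $\bar\varepsilon$ exists, and allow $\bar\varepsilon_n^*$ to be any random variable at which the $p$-th power of the empirical criterion is within a deterministic $o(1/n)$ of its infimum.

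For a continuous function $\xi$ on $W$ define
$$\Lambda_\xi(y,\delta)=1+\delta^{-1}\max\{|\xi(z)-\xi(y)|:\ z\in W,\ |z-y|\le\delta\}.$$

**Lemma 2.1.** *Almost surely $\|d_n^*-\bar d\|\to0$, and $\zeta_n$ converges weakly in $C(W)$ to a centred Gaussian field $\zeta$ with the covariance of $d(\cdot,X)$. Furthermore, $\xi=\zeta_n$ satisfies*
$$\mathbf E\,\Lambda_\xi(y,\delta)^6\le C_0\quad\text{for all }y\in W,\ \delta>0, \tag{2.1}$$
*with $C_0$ independent of $n$. If $d(\cdot,X)$ is a.s. differentiable at an interior point $y$ of $W$, then, with $t=n^{-1/2}$ and for every $r>0$,*
$$\max_{|v|\le r}|\xi(y+tv)-\xi(y)-t\langle\nabla\xi(y),v\rangle|=o_P(t). \tag{2.2}$$

PROOF. The first two statements are standard, see [11]. By Hoeffding's inequality, a normalised centred sum of i.i.d. functions with a common Lipschitz constant has sub-Gaussian increments in the Euclidean metric, uniformly in $n$. Chaining [16, Section 2.2] gives tightness of its increments in the space of continuous functions, and bounds every $L^q$ norm of its oscillation over a ball of radius $\delta$ by $C_q\delta$. This proves (2.1).

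Divided by $t$, the expression under the modulus in (2.2) is such a sum, as a function of $v$. It vanishes at $v=0$, so it is tight. For each $v$ its variance tends to zero by dominated convergence. □

Let $\Gamma=\{x\in W:\bar d(x)=\bar\varepsilon\}$. We use one of the following two conditions.

**(C1)** $\Gamma$ is non-empty and lies in the interior of $W$, the function $\bar d$ is $C^1$ near $\Gamma$, and $\ell=|\nabla\bar d|$ does not vanish on $\Gamma$.

**(C2)** $\Gamma$ is non-empty, the graph of $\bar d$ over $W$ is subanalytic, and $\overline X$ is the closure of $\{x\in W:\bar d(x)<\bar\varepsilon\}$.

Recall the following fact [8]. A real function of $t>0$ that is defined from compact subanalytic sets by polynomial inequalities and quantifiers either vanishes for small $t$, or is asymptotic to $\pm ct^q$ as $t\downarrow0$, with $q$ rational.

Under (C2), $\rho_{\rm H}(X(\bar\varepsilon-t),X(\bar\varepsilon+t))$ tends to zero and is at least $t$. Hence it is asymptotic to $ct^\alpha$ for some $\alpha\in(0,1]$. Under (C1) put $\alpha=1$. The next lemma is a version of Molchanov's theorem [13] in the form that we need.

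**Lemma 2.2.** *Assume (C1) or (C2). There are bounded functions $c_\pm\ge0$ on $\Gamma$ such that, if $\phi_t\to\phi$ in $C(W)$ as $t\downarrow0$, then*
$$t^{-\alpha}\rho_{\rm H}\big(\{\bar d\le\bar\varepsilon+t\phi_t\},\overline X\big)\to\Phi(\phi)=\sup_{y\in\Gamma}\max\{c_+(y)\phi(y)_+^\alpha,\ c_-(y)\phi(y)_-^\alpha\}.$$
*Under (C1), $c_\pm=1/\ell$, so that $\Phi(\phi)=\max_\Gamma|\phi|/\ell$.*

PROOF. For $y\in\Gamma$ and $r>0$ put
$$e_+(t)=\max_{B_r(y)\cap X(\bar\varepsilon+t)}\rho(\cdot,\overline X),\qquad e_-(t)=\max_{B_r(y)\cap\overline X}\rho(\cdot,X(\bar\varepsilon-t)).$$
Under (C2), $t^{-\alpha}e_\pm(t)$ is bounded uniformly in $y$ and $r$, and it has a limit as $t\downarrow0$. This limit decreases to some $c_\pm(y)$ as $r\downarrow0$. Under (C1), the upper and lower limits of $e_\pm(t)/t$ both tend to $1/\ell(y)$ as $r\downarrow0$.

Let $K_t=\{\bar d\le\bar\varepsilon+t\phi_t\}$ and $\delta>0$. For small $r$ and $t$ we have $|\phi_t-\phi(y)|\le\delta$ on $B_{2r}(y)\cap W$, and all relevant nearest points lie in this ball. So the maximum of $\rho(\cdot,\overline X)$ over $K_t\cap B_r(y)$ lies between the two values $e_+(t(\phi(y)\pm\delta)_+)$. Likewise, the maximum of $\rho(\cdot,K_t)$ over $\overline X\cap B_r(y)$ lies between the two values $e_-(t(\phi(y)\pm\delta)_-)$. The interiors of finitely many such balls cover $\Gamma$, and outside them $K_t$ agrees with $\overline X$ for small $t$. Let $t\downarrow0$, and then let the radii and $\delta$ tend to zero. □

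## 3. Optimal Threshold for the Uniform Metric

In this section $d$ is the metric distance function and $\mathfrak m_W$ is the uniform metric. For $f\in C(W)$ put
$$\theta(f)=\max_{x\in W}\min_{y\in W}\max\{f(y),\ |x-y|-f(x)\}, \tag{3.1}$$
$$V(f,\varepsilon)=\max_{x\in W}\big[\rho(x,\{f\le\varepsilon\})-f(x)\big].$$
Directly from these definitions,
$$|\theta(f)-\theta(f')|\le\|f-f'\|,\qquad\text{and}\qquad \theta(f)\le\varepsilon\iff V(f,\varepsilon)\le\varepsilon. \tag{3.2}$$

**Proposition 3.1.** *Let $f\ge0$ be 1-Lipschitz, and let $g(\varepsilon)=\|\rho(\cdot,\{f\le\varepsilon\})-f\|$. Then $\theta=\theta(f)$ belongs to $[\min f,\max f]$, $g(\theta)=\theta$, and $g(\varepsilon)\ge\theta+|\varepsilon-\theta|$ on this interval. In particular, $\bar\varepsilon=\theta(\bar d)$ and $\bar\varepsilon_n^*=\theta(d_n^*)$.*

PROOF. The first claim follows from (3.1). For $\varepsilon$ in the interval, the Lipschitz property gives $f-\rho(\cdot,\{f\le\varepsilon\})\le\varepsilon$, with equality where $f=\varepsilon$. Thus $g(\varepsilon)=\max\{\varepsilon,V(f,\varepsilon)\}$, which equals $\varepsilon$ if $\varepsilon\ge\theta$.

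Let $\varepsilon<\varepsilon'<\theta$. Since $V(f,\varepsilon')>\varepsilon'\geq0$, a point $x$ that attains $V(f,\varepsilon')$ lies outside $\{f\le\varepsilon'\}$. Any segment from $x$ to $\{f\le\varepsilon\}$ has its last piece of length $\varepsilon'-\varepsilon$ inside $\{f\le\varepsilon'\}$. Hence $V(f,\varepsilon)\ge V(f,\varepsilon')+\varepsilon'-\varepsilon>2\varepsilon'-\varepsilon$. Let $\varepsilon'\uparrow\theta$. □

The bound $g(\varepsilon)\ge\varepsilon$ also shows that the interval of minimum points reported in [3, Example 5.4] reduces to its left end.

Write
$$\theta'(\phi)=\lim_{t\downarrow0}t^{-1}\big(\theta(\bar d+t\phi)-\theta(\bar d)\big)$$
if the limit exists. Under (C1), let $\nu=\nabla\bar d/\ell$, let $\Pi(x)$ be the set of points of $\overline X$ nearest to $x$, and let
$$\mathcal E=\{x\in W:\ \rho(x,\overline X)-\bar d(x)=\bar\varepsilon\}.$$

**(C3)** The function $\bar d$ is $C^1$ in a neighbourhood of $\mathcal E$ in $\mathbb R^m$. For each $x\in\mathcal E$ there is at most one probability measure $\lambda_x$ on $\Pi(x)$ such that $\langle\int\nu\,d\lambda_x-\nabla\bar d(x),\,x'-x\rangle\le0$ for all $x'\in W$.

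The uniqueness holds if $\Pi(x)$ is a singleton. It also holds if $x$ is an interior point of $W$ and $\Pi(x)$ is affinely independent.

**Proposition 3.2.**

1. *If the graph of $\bar d$ over $W$ is subanalytic, then $\theta'(\phi)$ exists for every $\phi\in C(W)$.*
2. *Under (C1) and (C3), $\mathcal E$ is non-empty, all the measures $\lambda_x$ exist, and for every $\phi\in C(W)$*
$$\theta'(\phi)=\sup_{x\in\mathcal E}\frac{\int(\phi/\ell)\,d\lambda_x-\phi(x)}{1+\int(1/\ell)\,d\lambda_x}. \tag{3.3}$$

PROOF. The difference quotients are 1-Lipschitz in $\phi$, so it suffices to consider polynomials $\phi$. In the first case the quotient is a bounded function of $t$ to which the fact quoted from [8] applies, so it converges. This is the usual argument for Lipschitz tame functions, cf. [4].

In the second case we adapt the multiplier argument of Gauvin and Dubeau [9]. Put $f_t=\bar d+t\phi$, $\varepsilon_t=\theta(f_t)$ and $K_t=\{f_t\le\varepsilon_t\}$. Take a sequence $t\downarrow0$ along which $(\varepsilon_t-\bar\varepsilon)/t\to s$, and put $a=(\phi-s)/\ell$. For small $t\ge0$ the level $\varepsilon_t$ of $f_t$ is regular, so $V(f_t,\cdot)$ is continuous there. By (3.2), $V(f_t,\varepsilon_t)=\varepsilon_t$. Thus $\mathcal E\ne\emptyset$, and $\mathcal E$ is disjoint from $\overline X$ because $\bar\varepsilon>0$.

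If $x_t\to x\in\mathcal E$ and $v_t\to v$, then
$$\rho(x_t+tv_t,K_t)\ge\rho(x_t,\overline X)+t\min_{\Pi(x)}\big(\langle\nu,v\rangle+a\big)+o(t), \tag{3.4}$$
$$\rho(x_t+tv_t,\overline X)\ge\rho(x_t,K_t)+t\min_{\Pi(x)}\big(\langle\nu,v\rangle-a\big)+o(t). \tag{3.5}$$
Indeed, along subsequences, a point $z_t\in K_t$ nearest to $x_t+tv_t$ tends to some $y\in\Pi(x)$. Then $\nu(y)=(x-y)/|x-y|$, and $z_t+t(a(y)+o(1))\nu(y)$ belongs to $\overline X$. Its distance to $x_t$ gives (3.4). Exchanging the two sets gives (3.5).

Apply (3.4) with $x_t=x$ and $v=c(x'-x)$, where $x'\in W$ and $c>0$. This yields
$$s+\phi(x)\ge\sup_v\min_{\Pi(x)}\big(\langle\nu-\nabla\bar d(x),v\rangle+a\big).$$
By the minimax theorem, the right-hand side is the minimum of $\int a\,d\lambda$ over the measures described in (C3), and it is $+\infty$ if there is none. So $\lambda_x$ exists and $s+\phi(x)\ge\int a\,d\lambda_x$ for all $x\in\mathcal E$.

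Now let $x_t$ attain $V(f_t,\varepsilon_t)$. Along a subsequence, $x_t\to x\in\mathcal E$. Applying (3.5) with $v_t=c(x'-x_t)$ gives, in the same way, $s+\phi(x)\le\int a\,d\lambda_x$ for this $x$. These inequalities determine $s$ and yield (3.3). □

Conditions near $\Gamma$ alone cannot ensure a limit law.

EXAMPLE **3.3.** Let $W=[-6,6]$. Let $X=\{-6,6\}$ with probability $2/3$, and otherwise let $X$ be
$$F=[-4,0]\cup\{2^{-k}:k\ge0\}\cup\{6\}.$$
Put $\omega=\rho(\cdot,F)$, and let $2/3+\eta$ be the observed frequency of the first value. Then
$$d_n^*(x)=(2/3+\eta)(6-|x|)+(1/3-\eta)\,\omega(x).$$
For small $\eta$ this function increases on $[-6,0]$ and decreases on $[0,6]$. It equals $1+(1/3+2\eta)(x+5)$ near $-5$ and $6-x$ near $5$.

So $W\setminus X_n^*(1+s)$ is the interval $(-5+s/(1/3+2\eta),\,5-s)$. Since $d_n^*$ is 1-Lipschitz, $V(d_n^*,1+s)$ is attained at its midpoint, whence
$$V(d_n^*,1+s)=1-2s-6\eta+\tfrac23|s|-\tfrac13\omega(s)+O(|s\eta|).$$
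Therefore $\bar\varepsilon=1$. The function $\bar d$ is affine and non-constant near each of the points $\pm5$, so (C1) holds, as do conditions (H1) and (H2) of [3].

By (3.2), $s=\bar\varepsilon_n^*-1$ is $O(|\eta|)$, and
$$9s-2|s|+\omega(s)=-18\eta+O(\eta^2),\qquad \rho_{\rm H}(\overline X_n^*,\overline X)=3|s|+O(\eta^2).$$
Thus, for $v>0$ and $Y\sim N(0,72)$,
$$\mathbf P\{\sqrt n\,\rho_{\rm H}(\overline X_n^*,\overline X)\le3v\}=\mathbf P\{-11v\le Y\le7v+\sqrt n\,\omega(v/\sqrt n)\}+o(1).$$
The term $\sqrt n\,\omega(v/\sqrt n)$ oscillates between $0$ and $v/3$, so these probabilities converge for no $v>0$.

Along subsequences this term tends to $\rho(v,\{\lambda2^j:j\in\mathbb Z\})$, with $\lambda\in[1,2]$. The resulting limit distribution functions $G(v)$ are continuous, and they share the same finite positive value of $\liminf_{v\downarrow0}G(v)/v$. Two distinct ones are therefore not related by a change of scale. Hence no normalisation of $\rho_{\rm H}(\overline X_n^*,\overline X)$ has a non-zero weak limit.

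## 4. Distance Functions of Perturbed Level Sets

In this section $h$ is a continuous function on $W$, and $\Gamma=\{h=0\}$ is a non-empty subset of the interior of $W$. We assume that $h$ is $C^2$ near $\Gamma$, with $\ell=|\nabla h|>0$. Put
$$K=\{x\in W:h(x)\le0\},\qquad D=\rho(\cdot,K),\qquad \nu=\nabla h/\ell.$$
Let $S(y)$ be the derivative of $\nu$ along $\Gamma$, a symmetric operator on the tangent space at $y$. Let $\sigma$ be $\rho(\cdot,\Gamma)$ multiplied by the sign of $h$. It is 1-Lipschitz on $W$. If $m=1$, tangential terms are absent and determinants equal 1.

### 4.1. Nearest points

Let $G$ be the open set of points outside $K$ all of whose nearest points in $K$ lie in the interior of $W$. It contains $W\setminus K$. If $y$ is a nearest point of $x\in G$, then $y\in\Gamma$, $x=y+D(x)\nu(y)$, and $I+D(x)S(y)$ is positive semidefinite. Call $y$ *focal* for $x$ if this operator is singular. For $j=1,2$, let $G_j$ consist of the points of $G$ that have exactly $j$ nearest points, none of them focal.

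Suppose that $y_0$ is a non-focal nearest point of $x_0\in G$, or that $x_0=y_0\in\Gamma$. By the inverse function theorem, every $x$ near $x_0$ can be written as $y+r\nu(y)$, where $y\in\Gamma$ is near $y_0$ and both $y$ and $r$ are $C^1$ functions of $x$. Also $\nabla r=\nu(y)$. We call this a *branch*. There is a ball $B$ centred at $y_0$ such that, for all these $x$ with $r\ge0$,
$$|x-z|-r\ge c|z-y|^2,\qquad z\in K\cap B. \tag{4.1}$$
To see this, write $z=y+v+\beta\nu(y)$ with $v$ tangent. Then $\beta\le-\frac12\langle Sv,v\rangle+o(|v|^2)$, so
$$|x-z|^2-r^2\ge\langle(I+rS)v,v\rangle+\beta^2-o(|v|^2).$$

It follows that $G_1$ and $G_1\cup G_2$ are open, and that $G_1$ contains all points of $G$ close to $\Gamma$. Near a point of $G_2$ there are two branches $(y^\pm,r^\pm)$. There $D=\min(r^+,r^-)$, and $G_2=\{r^+=r^-\}$ is a $C^1$ hypersurface with normal $\nu(y^+)-\nu(y^-)$. The set
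$$Z=\big(W\setminus(K\cup G_1\cup G_2)\big)\cup(\partial W\setminus K)$$
is compact and disjoint from $K$.

We shall use the convex function
$$u(x)=\tfrac12\big(|x|^2-D(x)^2\big)=\max_{z\in K}\big(\langle x,z\rangle-\tfrac12|z|^2\big),$$
which also underlies the stability estimates for projections in [5]. For almost all $x$ the nearest point $\pi(x)$ is unique and equals $\nabla u(x)$. The distributional Laplacian of $u$ is a locally finite positive measure, denoted by $\mu_u$.

Results like the next lemma are known in the theory of cut loci, see [12] for the smooth case and [6] for $C^2$ boundaries. We include a proof of the version that we need.

**Lemma 4.1.** *We have $\mu(Z)=\mu_u(Z)=\mathcal H(Z\cap G_2)=0$ and $\int_{G_2\cap W}|y^+-y^-|\,d\mathcal H<\infty$.*

PROOF. A point of $G\setminus G_1$ is a point of non-differentiability of $u$, or a critical value of the $C^1$ map $(y,r)\mapsto y+r\nu(y)$. So $\mu(Z)=0$. Across $G_2$ the gradient of $u$ has the normal jump $y^+-y^-$, so the integral is at most $\mu_u(W)$.

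Let $x\in G_2\cap\partial W$. The vector from $x$ to the interior point $(y^++y^-)/2$ of $W$ is tangent to $G_2$. Near $x$, an open cone around this vector lies in the interior of $W$. So $G_2\cap\partial W$ has no density points in $G_2$, and $\mathcal H(Z\cap G_2)=0$.

Put $\tau(y)=\sup\{r:D(y+r\nu(y))=r\}$ and $J(y,r)=\det(I+rS(y))$. In the coordinates $x=y+r\nu(y)$, $0<r<\tau(y)$, which cover almost all of $G$,
$$dx=J(y,r)\,dr\,\mathcal H(dy). \tag{4.2}$$
For $\varphi\in C_c^\infty(G)$, integration along the normals gives
$$\int\langle\nabla\varphi,\nabla D\rangle\,dx=\int_{\{\tau<\infty\}}(\varphi J)\big|_{r=\tau(y)}\,\mathcal H(dy)-\int\varphi\,\frac{\partial_rJ}{J}\,dx.$$
Hence the singular part of $\mu_u$ on $G$ is the image of $\tau(y)J(y,\tau(y))\,\mathcal H(dy)$ under $y\mapsto y+\tau(y)\nu(y)$.

Where $J(y,\tau(y))>0$, the point $y$ is non-focal for its image $x$. Then $y$ is recovered from $x$ by one of countably many $C^1$ branches, and $x\notin G_1$ since otherwise the normal segment could be prolonged. So the singular part vanishes on $\mathcal H$-null sets, and it is carried by points outside $G_1$ that have a non-focal nearest point. It remains to show that $\mathcal H$-almost all such points belong to $G_2$. There are two other possibilities, each of which can be examined in countably many neighbourhoods.

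First, $x$ may have three non-focal nearest points. Their branches satisfy $r^1=r^2=r^3$ at $x$. Three distinct unit vectors are affinely independent, so these equations define a $C^1$ manifold of codimension two.

Second, $x$ may have a non-focal nearest point $y$, with branch $r(\cdot)$, and a focal one $z$. Since $\langle\nu(y),\nu(z)\rangle<1$, the equation $s=r(z+s\nu(z))$ locally defines a $C^1$ function $s(z)$ on $\Gamma$. We have $x=T(z)$, where $T(z)=z+s(z)\nu(z)$. Take a tangent vector $v\ne0$ with $(I+sS(z))v=0$. Differentiating the equation gives $ds(v)=\langle\nu(y),\nu(z)\rangle\,ds(v)$, so $ds(v)=0$ and $dT(v)=0$. By the area formula, such values of $T$ form an $\mathcal H$-null set. □

### 4.2. Bounds for the remainder

Let $t\downarrow0$ run through a sequence, and let $\xi=\xi_t$ be random elements of $C(W)$. Fix $N$ and consider the perturbations $\eta=\xi-s$ with $|s|\le N$. The symbol $\sup^*$ denotes the supremum over these $s$, multiplied by the indicator of $\{\|\xi\|\le N\}$.

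Let $K_t$ be either $\{h+t\eta\le0\}$ or the closure of $\{h+t\eta<0\}$. Put $a=\eta/\ell$ near $\Gamma$. Define $A\eta=a\circ\pi$ on $W\setminus K$ and $A\eta=0$ on $K$, and let
$$R_t=\rho(\cdot,K_t)-D-tA\eta.$$

**Lemma 4.2.** *Suppose that all $\xi_t$ satisfy (2.1). Then, for small $t$,*
$$\sup{}^*\|\rho(\cdot,K_t)-D\|\le Ct,\qquad \mathbf E\int_W\sup{}^*|R_t|\,dx\le Ct^2.$$
*The constants and the range of $t$ depend only on $h$, $W$, $N$ and $C_0$. They can be kept when $h$ is replaced by $h-\varepsilon$ with $|\varepsilon|$ small. Moreover, for compact $F\subset W\setminus K$,*
$$\limsup_{t\downarrow0}\,t^{-2}\,\mathbf E\int_F\sup{}^*|R_t|\,dx\le C\big(\mu(F)+\mu_u(F)\big).$$

PROOF. Choose $c_0\ge2N/\min_\Gamma\ell$ so that, for small $t$, $h+t\eta$ is negative on $\{\sigma\le-c_0t\}$ and positive on $\{\sigma\ge c_0t\}$. This gives the first bound. Also $R_t=0$ on $\{\sigma\le-c_0t\}$. The layer $\{|\sigma|\le c_0t\}$ has volume $O(t)$, so it contributes $O(t^2)$ to the integral.

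For $y\in\Gamma$ put $\delta_k=2^{k+3}c_0t$ and $\Lambda_k=\Lambda_\xi(y,\delta_k)$, $k\ge0$. Since $h=\ell\sigma+O(\sigma^2)$ and $\ell$ is Lipschitz near $\Gamma$,
$$\Big|\frac{h(z)+t\eta(z)}{\ell(z)}-\sigma(z)-ta(y)\Big|\le Ct\delta_k\Lambda_k\quad\text{if }|\sigma(z)|\le c_0t,\ |z-y|\le\delta_k. \tag{4.3}$$

Fix $x$ with $\sigma(x)>c_0t$ and a unique nearest point $y$. Move along the normal at $y$, starting from $y-c_0t\nu(y)$. The first zero of $h+t\eta$ belongs to $K_t$, and (4.3) at this zero gives
$$R_t(x)\le Ct^2\Lambda_0. \tag{4.4}$$

For a lower bound, let $z$ be a point of $K_t$ nearest to $x$. Then $h(z)+t\eta(z)=0$. There is $z'\in K$ with $|z'-z|\le c_0t$ and $|x-z|\ge|x-z'|-\sigma(z)$. If $\sigma(z)\ge0$, take the projection of $z$ on $\Gamma$. Otherwise move from $z$ towards $x$ by the distance $|\sigma(z)|$.

Let $k$ be the least index with $|z-y|\le\delta_k$. If $k\ge1$, then $|z'-y|\ge\delta_k/4$. Put
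$$q(z')=\tfrac12\big(|x-z'|^2-D(x)^2\big),\qquad q_k=\inf\{q(z'):z'\in K,\ |z'-y|\ge\delta_k/4\}\quad(k\ge1),$$
and $q_0=0$. Since $|x-z'|-D(x)\ge cq(z')$, (4.3) yields
$$-R_t(x)\le Ct\delta_k\Lambda_k-cq_k. \tag{4.5}$$
By (4.4) and (4.5),
$$\sup{}^*|R_t(x)|\le Ct^2\Lambda_0+Ct\sum_{k\ge1}\delta_k\Lambda_k\,1\{q_k\le Ct\delta_k\Lambda_k\}. \tag{4.6}$$

The numbers $q_k$ are non-random. They are controlled by
$$e_x(\lambda)=\max_{z\in K}\big(\lambda|z-y|-q(z)\big)=\max_{|v|\le\lambda}\big(u(x+v)-u(x)-\langle v,y\rangle\big).$$
If $k\geq 1$ and $q_k\le\lambda\delta_k$, then $e_x(8\lambda)\ge2\lambda\delta_k-q_k\ge\lambda\delta_k$. So the sum of $\delta_k$ over all such $k$ is at most $2e_x(8\lambda)/\lambda$. By (2.1), $\mathbf P\{j-1<\Lambda_k\le j\}\le Cj^{-6}$. Taking expectations in (4.6) gives
$$\mathbf E\sup{}^*|R_t(x)|\le Ct^2+C\sum_{j\ge1}j^{-6}e_x(Cjt). \tag{4.7}$$

The function of $v$ in the second formula for $e_x$ is convex and non-negative. The ball $B_\lambda(0)$ lies in the convex hull of the $2m$ coordinate vectors of length $\sqrt m\lambda$. Hence $e_x(\lambda)$ is at most the sum of the $m$ coordinate second differences of $u$ at $x$ with step $\sqrt m\lambda$. Therefore
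$$\int_Fe_x(\lambda)\,dx\le m\lambda^2\mu_u\big(F+B_{\sqrt m\lambda}(0)\big)$$
for compact $F\subset W$. Since $\nabla u$ takes values in $W$, the mass of $\mu_u$ on a fixed bounded set is bounded independently of $K$. Also $e_x(\lambda)\le C\lambda$. So $\int_We_x(\lambda)\,dx\le C\lambda^2$ for all $\lambda>0$.

Both integral bounds follow from (4.7), the last one by dominated convergence in $j$. All constants used are uniform over levels of $h$ near zero. □

### 4.3. The second-order term

Let $w\in C(W)$. For functions $\eta,\eta'$ put $a=\eta/\ell$, $a'=\eta'/\ell$ and $[a]=a(y^+)-a(y^-)$, and define the symmetric bilinear form
$$\begin{aligned}Q_w(\eta,\eta')={}&\int_\Gamma w\,aa'\,d\mathcal H-\int_{G_2\cap W}w\,\frac{[a][a']}{|\nu(y^+)-\nu(y^-)|}\,d\mathcal H\\&-\int_{W\setminus K}w\,\Big\{D\,\big\langle(I+DS)^{-1}\nabla_\Gamma a,\nabla_\Gamma a'\big\rangle+\ell^{-1}\partial_\nu(\ell aa')\Big\}\,dx.\end{aligned} \tag{4.8}$$
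Here $\nabla_\Gamma$ is the tangential gradient and $\partial_\nu$ the normal derivative. In the last integral $w$ and $D$ are evaluated at $x$, and everything else at $\pi(x)$.

Consider the measure $\varkappa$ on $W$ that is the sum of $\mathcal H$ on $\Gamma$, $|y^+-y^-|\,\mathcal H$ on $G_2\cap W$, and $(1+|(I+DS)^{-1}|)\,dx$ on $W\setminus K$. It is finite by Lemma 4.1 and (4.2), because the adjugate matrix $J(I+rS)^{-1}$ is bounded. Also $\varkappa(Z)=0$.

Since $|y^+-y^-|=D\,|\nu(y^+)-\nu(y^-)|$, the integrals in (4.8) converge absolutely for Lipschitz functions that are differentiable $\mathcal H$-a.e. on $\Gamma$. They are bounded by a constant times the product of the Lipschitz norms.

**Proposition 4.3.** *Suppose that the fields $\xi_t$ are tight in $C(W)$ and satisfy (2.1). Suppose also that, for $\mathcal H$-almost all $y\in\Gamma$, they are a.s. differentiable at $y$ and satisfy (2.2). Then, for every $w\in C(W)$,*
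$$\sup{}^*\Big|t^{-2}\int_WwR_t\,dx-\tfrac12Q_w(\eta,\eta)\Big|\to0\quad\text{in probability}.$$

PROOF. By (2.1) and Fatou's lemma, $\mathbf E|\nabla\xi(y)|^6\le C$ for almost all $y\in\Gamma$. Also $\mathbf E|\xi(y)-\xi(y')|^2\le C|y-y'|^2$. Hence $\mathbf E\sup^*|Q_w(\eta,\eta)|\le C\int|w|\,d\varkappa$.

By this bound and Lemmas 4.1 and 4.2, the part of $w$ in a small neighbourhood of $Z$ contributes arbitrarily little to both terms. On compact subsets of $K\setminus\Gamma$ both terms vanish for small $t$. By a partition of unity, we may assume that $w$ is supported in a small neighbourhood $U\subset W$ of a point of $G_1$, $G_2$ or $\Gamma$.

We first separate the contribution of a thin layer. For $x\in U$ and small $t$, every nearest point of $K_t$ lies well inside one of the at most two balls $B$ from (4.1). We may apply the derivation of (4.4) and (4.5) to each branch, now with $q_k\ge c\delta_k^2$ for $k\ge1$. Apart from the layer $|\sigma|\le c_0t$, this shows that for $x\in U\setminus K$ the distance $\rho(x,K_t)$ differs from the minimum of $r+ta(y)$ over the branches by at most
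$$Ct^2\sum_{\text{branches}}\Big(\Lambda_0+\sum_{k\ge1}2^k\Lambda_k\,1\{\Lambda_k\ge c2^k\}\Big).$$
By (2.1), the $L^2(\mathbf P)$ norm of this bound is $O(t^2)$, uniformly in $x$.

If $x=y+\sigma(x)\nu(y)$ with $|\sigma(x)|\le c_0t$, then
$$\rho(x,K_t)=(\sigma(x)+ta(y))_++O(t^2\Lambda_0).$$
The upper bound comes from the first zero on the normal. The lower bound comes from $|x-z|\ge\sigma(x)-\sigma(z)$ and (4.3) at a nearest point $z\in K_t$.

Put $\chi_t(g,j)=(g+tj)_+-(g+tj)1\{g>0\}$. We have shown that $R_t=L_t+\tilde R_t$ on $U$, where $\mathbf E(\sup^*|\tilde R_t(x)|)^2\le Ct^4$ and
$$L_t=\begin{cases}0&\text{near a point of }G_1,\\-\chi_t(r^+-r^-,[a])&\text{near a point of }G_2,\\\chi_t(\sigma,a(y))&\text{near a point of }\Gamma.\end{cases}$$
The function $\chi_t(\cdot,j)$ is non-negative, vanishes outside $[-t|j|,t|j|]$, and has integral $t^2j^2/2$. Let $g$ be a $C^1$ function with non-vanishing gradient. Taking $g$ as a coordinate gives
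$$t^{-2}\int w\,\chi_t(g,j)\,dx\to\frac12\int_{\{g=0\}}\frac{wj^2}{|\nabla g|}\,d\mathcal H,$$
uniformly over $j$ in compact sets of continuous functions. By tightness, $L_t$ produces the first line of (4.8).

It remains to find the pointwise limit of $t^{-2}\tilde R_t$. For almost every fixed $x\in U$ we have $L_t(x)=0$ for small $t$, and also $R_t(x)=0$ if $x\in K$. So let $x\in G_1$, $y=\pi(x)$ and $r=D(x)$. By (4.2), we may assume that (2.2) holds at $y$.

Comparing (4.4) with (4.5) shows that the index $k$ of a nearest point $z\in K_t$ satisfies $2^k\le C(\Lambda_0+\Lambda_k)$. By (2.1) and a union bound, $\sup^*|z-y|=O_P(t)$.

Consider any zero $z=y+t(v+\beta\nu)$ of $h+t\eta$, with $v$ tangent and $v,\beta$ bounded. Use Taylor's formula for $h$, (2.2) for $\eta$, and the identities $\nabla\ell=(\operatorname{Hess}h)\nu$ and $\nabla\eta=\ell\nabla a+a\nabla\ell$. This gives
$$-\beta=a+t\Big(\tfrac12\langle Sv,v\rangle+\langle\nabla_\Gamma a,v\rangle-\tfrac12\ell^{-1}\partial_\nu(\ell a^2)\Big)+o_P(t),$$
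uniformly in $z$ and $s$, with all coefficients evaluated at $y$. On the other hand,
$$|x-z|=r-t\beta+t^2|v|^2/(2r)+O(t^3).$$
Every bounded $v$ occurs for some zero in $K_t$, namely the first zero on the corresponding line parallel to $\nu$. We may therefore minimise over $v$. The minimum is attained at $v=-r(I+rS)^{-1}\nabla_\Gamma a=O_P(1)$, and
$$t^{-2}R_t(x)=-\tfrac12\Big\{r\big\langle(I+rS)^{-1}\nabla_\Gamma a,\nabla_\Gamma a\big\rangle+\ell^{-1}\partial_\nu(\ell a^2)\Big\}+o_P(1),$$
uniformly in $s$.

Both $t^{-2}\sup^*|\tilde R_t(x)|$ and the $\sup^*$ of the modulus of the braces have second moments bounded uniformly on $U$. So the error tends to zero in $L^1(\mathbf P)$. Dominated convergence in $x$ gives the second line of (4.8). □

## 5. Limit Theorems for the Empirical Distance Average

Below $t=n^{-1/2}$ and $T_n=\sqrt n(\bar\varepsilon_n^*-\bar\varepsilon)$, so that
$$\overline X_n^*=\{x\in W:\ \bar d(x)\le\bar\varepsilon+t(T_n-\zeta_n(x))\}. \tag{5.1}$$

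### 5.1. The uniform metric

**Theorem 5.1.** *Let $d$ be the metric distance function and $\mathfrak m_W$ the uniform metric.*

1. *For all $n$, $|T_n|\le\|\zeta_n\|$. If $\overline X$ is the closure of $\{x\in W:\bar d(x)<\bar\varepsilon\}$, then $\rho_{\rm H}(\overline X_n^*,\overline X)\to0$ a.s. Under (C1) or (C2), this distance is $O_P(n^{-\alpha/2})$.*
2. *The pair $(\zeta_n,T_n)$ converges weakly if and only if $\theta'(\phi)$ exists for every $\phi$ in the support of the law of $\zeta$. The limit is then $(\zeta,\theta'(\zeta))$.*
3. *Assume either (C2), or both (C1) and (C3). Then*
$$n^{\alpha/2}\rho_{\rm H}(\overline X_n^*,\overline X)\to\Phi(\theta'(\zeta)-\zeta)\quad\text{in distribution}.$$
*In the second case the limit is $\max_\Gamma|\zeta-\theta'(\zeta)|/\ell$, with $\theta'$ given by (3.3).*

PROOF. The bound on $T_n$ follows from Proposition 3.1 and (3.2). It places $\overline X_n^*$ between the sets $X(\bar\varepsilon\pm2\|d_n^*-\bar d\|)$. With Lemmas 2.1 and 2.2, this proves the first statement.

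Next, $T_n=\theta_n(\zeta_n)$, where $\theta_n(\phi)=t^{-1}(\theta(\bar d+t\phi)-\theta(\bar d))$ is 1-Lipschitz and vanishes at zero. Since $C(W)$ is separable, every subsequence has a further subsequence along which $\theta_n$ converges to some continuous $\theta_\infty$, uniformly on compact sets. Along it, $(\zeta_n,T_n)$ converges weakly to $(\zeta,\theta_\infty(\zeta))$. Two such limits have the same law exactly when the two functionals agree on the support of the law of $\zeta$.

So weak convergence is equivalent to the convergence of $\theta_n(\phi)$ on this support. This in turn is equivalent to the existence of $\theta'(\phi)$, because $\theta$ is Lipschitz and the ratio of consecutive values of $t$ tends to one.

The last statement follows from Proposition 3.2, (5.1), Lemma 2.2 and the extended continuous mapping theorem. □

The deduction of a limit law from a directional derivative follows Shapiro [15]. Under (C1) and (C3), the threshold is asymptotically normal if $\mathcal E$ is a singleton. For larger $\mathcal E$ its limit is the supremum of a Gaussian family.

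### 5.2. The $L^p$ metrics

Let $1<p<\infty$, and let $d$ be the metric or the signed distance function. Put $\psi(v)=|v|^p$ and
$$M(\varepsilon)=\int_W\psi\big(d(x,X(\varepsilon))-\bar d(x)\big)\,dx,\qquad b=d(\cdot,\overline X)-\bar d,\qquad w=\psi'(b).$$
Let $M_n$ be the empirical version of $M$. We need the following conditions.

**(A1)** The minimum is well separated in the following sense. If non-empty closed sets $F_k$ satisfy $X(\varepsilon_k-\delta_k)\subset F_k\subset X(\varepsilon_k+\delta_k)$ with $\delta_k\to0$, and $\limsup_k\int_W\psi(d(\cdot,F_k)-\bar d)\,dx\le M(\bar\varepsilon)$, then $\varepsilon_k\to\bar\varepsilon$.

**(A2)** Condition (C1) holds and $\bar d$ is $C^2$ near $\Gamma$. For the signed distance function, $\overline X$ lies in the interior of $W$. For $p<2$, $\int_W|b|^{p-2}dx<\infty$.

**(A3)** For $\mathcal H$-almost all $y\in\Gamma$, the function $d(\cdot,X)$ is a.s. differentiable at $y$.

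For the metric distance function, (A1) follows from the assumptions of [3, Theorem 6.4], applied to $M$. More generally, it suffices that $\bar\varepsilon$ is the only minimum point of $M$ and that $\bar d$ has no local minimum on $W$ at a positive level, except possibly a single point of global minimum.

Indeed, if $\varepsilon_k\to\varepsilon\in(0,\infty]$, then $F_k\to X(\varepsilon)$ in the Hausdorff metric. If $\varepsilon_k\to0$, then each limit $F$ of the sets $F_k$ lies in $X(0)$, which is a.s. contained in $X$. So $\rho(\cdot,F)\ge\rho(\cdot,X(0))\ge\bar d$, and the criterion at $F$ is at least $M(0)$.

For the metric distance function, let $A$ and $Q_w$ be the objects of Section 4 for $h=\bar d-\bar\varepsilon$. For the signed distance function put $A=A^h+A^{-h}$ and $Q_w=Q_w^h-Q_w^{-h}$, where the superscript indicates the function to which Section 4 is applied. Define
$$\kappa=Q_w(1,1)+\int_W\psi''(b)(A1)^2\,dx,\qquad \mathcal L(\phi)=Q_w(1,\phi)+\int_W\psi''(b)\,(A1)(A\phi-\phi)\,dx. \tag{5.2}$$

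**Theorem 5.2.** *Assume (A1) and (A2). Then $M(\bar\varepsilon+s)=M(\bar\varepsilon)+\kappa s^2/2+o(s^2)$ as $s\to0$. Suppose that $\kappa>0$.*

1. *Almost surely $\rho_{\rm H}(\overline X_n^*,\overline X)\to0$. Both $|\bar\varepsilon_n^*-\bar\varepsilon|$ and $\rho_{\rm H}(\overline X_n^*,\overline X)$ are $O_P(n^{-1/2})$.*
2. *If (A3) also holds, then*
$$\sqrt n(\bar\varepsilon_n^*-\bar\varepsilon)=\frac1{\kappa\sqrt n}\sum_{i=1}^n\mathcal L\big(d(\cdot,X_i)-\bar d\big)+o_P(1), \tag{5.3}$$
*and the summands are centred and square integrable. The pair $(\zeta_n,T_n)$ converges weakly to the centred Gaussian pair $(\zeta,T)$ with the covariance of $\big(d(\cdot,X),\ \kappa^{-1}\mathcal L(d(\cdot,X))\big)$, and*
$$\sqrt n\,\rho_{\rm H}(\overline X_n^*,\overline X)\to\max_{y\in\Gamma}\frac{|\zeta(y)-T|}{|\nabla\bar d(y)|}\quad\text{in distribution}. \tag{5.4}$$

PROOF. For $K_t=\{h+t\eta\le0\}$ in the interior of $W$, the signed distance function on $W$ equals $\rho(\cdot,K_t)-\rho(\cdot,\{-h-t\eta<0\})$. So Lemma 4.2 and Proposition 4.3 hold for either distance function, with $A$ and $Q_w$ as just defined.

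*Local expansion.* Let $\xi$ satisfy the assumptions of Proposition 4.3, and put $\eta=\xi-s$. Then
$$d(\cdot,\{\bar d+t\xi\le\bar\varepsilon+ts\})-(\bar d+t\xi)=b+t(A\eta-\xi)+R_t.$$
On $\{\|\xi\|\le N\}$ and for $|s|\le N$, the increment added to $b$ is uniformly $O(t)$. Expand $\psi$ to second order at $b$. The integrated Taylor remainder is $o(t^2)$. For $p\ge2$ this follows from uniform continuity of $\psi''$. For $p<2$ it follows by dominated convergence from (A2), since
$$|\psi'(b+v)-\psi'(b)|\le C(1+|b|^{p-2})|v| \tag{5.5}$$
for bounded $b\neq0$ and $v$.

By Lemma 4.2, $\sup^*|R_t|/t$ is bounded and tends to zero in mean. So $R_t$ can be dropped from the quadratic term. Proposition 4.3 evaluates $\int wR_t\,dx$. Thus the criterion built from $\bar d+t\xi$, taken at $\bar\varepsilon+ts$, exceeds its value at $\bar\varepsilon$ by
$$-ts\int_WwA1\,dx+t^2\big(\tfrac12\kappa s^2-s\mathcal L(\xi)\big)+o_P(t^2), \tag{5.6}$$
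uniformly for bounded $s$. With $\xi=0$, the minimality of $\bar\varepsilon$ gives $\int_WwA1\,dx=0$, and the expansion of $M$ follows.

*Consistency.* By (A2), $M_n(\bar\varepsilon)\to M(\bar\varepsilon)$ a.s. Hence (A1) applies to $F_n=\overline X_n^*$ with $\delta_n=\|d_n^*-\bar d\|$, and $\bar\varepsilon_n^*\to\bar\varepsilon$ a.s. By (C1), $\overline X_n^*\to\overline X$ a.s.

*Rate.* Let $\varepsilon_j=\bar\varepsilon+jt$, for integers $j$ with $|j|t$ below a small fixed constant. Let $A_j$ be the operator $A$ for the level $\varepsilon_j$. Apply Lemma 4.2 at this level to $\xi=\zeta_n$ and to $\xi=0$, and use (5.5). On $\{\|\zeta_n\|\le N\}$ we obtain
$$\sup_{|\varepsilon-\varepsilon_j|\le t}\Big|M_n(\varepsilon)-M(\varepsilon)-t\int_Ww\,(A_j\zeta_n-\zeta_n)\,dx\Big|\le C(1+|j|)t^2+U_j, \tag{5.7}$$
where $U_j\ge0$ and $\mathbf EU_j\le Ct^2$.

Next let $\phi$ be a non-random 1-Lipschitz function with $\|\phi\|\le1$, and put $\delta=|j|t$. Apply Lemma 4.2, with $\delta$ in place of $t$, to the difference
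$$d(\cdot,\{\bar d+\delta\phi\le\varepsilon_j\})-d(\cdot,X(\varepsilon_j)).$$
Expanding at the level $\varepsilon_j$ shows that it equals $\delta A_j\phi+O(\delta^2)$ in $L^1(W)$. Expanding both terms at the level $\bar\varepsilon$ shows that it equals $\delta A_0\phi+O(\delta^2)$. By linearity,
$$\int_W|A_j\phi-A_0\phi|\,dx\le C|j|t\,(1+\|\phi\|)$$
for every 1-Lipschitz $\phi$. Taking $\phi=d(\cdot,X_i)$, we see that the centred variable $Y_j=\int_Ww\,(A_j\zeta_n-A_0\zeta_n)\,dx$ has variance at most $Cj^2t^2$.

Suppose that $|\bar\varepsilon_n^*-\varepsilon_j|\le t$ with $|j|\ge2$, and that $\|\zeta_n\|\le N$. We have $M_n(\bar\varepsilon_n^*)\le M_n(\bar\varepsilon)+o(t^2)$. The expansion of $M$ and (5.7) then give
$$\tfrac14\kappa(|j|-1)^2t^2\le C|j|t^2+U_j+U_0+t|Y_j|.$$
For large $|j|$, the Markov and Chebyshev inequalities bound the probability of this by $Cj^{-2}$. Sum over $|j|\ge j_0$, and use consistency. Letting $n$, then $j_0$, and then $N$ tend to infinity shows that $T_n=O_P(1)$. The first statement now follows from (5.1) and Lemma 2.2.

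*Limit law.* Assume (A3). By Fubini's theorem, $d(\cdot,X)$ is a.s. differentiable $\mathcal H$-a.e. on $\Gamma$. So $\mathcal L(d(\cdot,X))$ is well defined, is bounded in modulus by $C(1+\|d(\cdot,X)\|)$, and has mean $\mathcal L(\bar d)$. In particular, $\mathcal L(\zeta_n)=O_P(1)$.

By Lemma 2.1, (5.6) applies to $\xi=\zeta_n$. We conclude in the usual way for minimisers of locally quadratic criteria, cf. [14]. Comparing $s=T_n$ with $s=\mathcal L(\zeta_n)/\kappa$ in (5.6) gives
$$\tfrac12\kappa\big(T_n-\mathcal L(\zeta_n)/\kappa\big)^2=o_P(1),$$
which is (5.3). The multivariate central limit theorem and the tightness of $\zeta_n$ give the joint convergence. Finally, (5.4) follows from (5.1), Lemma 2.2 and the extended continuous mapping theorem. □

### 5.3. Examples

EXAMPLE **5.3. Random misregistration.** Let $X=Y+\gamma$. Here $Y$ is any random closed set with a square integrable distance function, and $\gamma$ is an independent non-degenerate Gaussian vector. Then $\bar d$ is the convolution of a Lipschitz function with a Gaussian density, so it is real analytic. By Rademacher's theorem, $d(\cdot,X)$ is a.s. differentiable at every fixed point.

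Thus (A3) and the $C^2$ requirement in (A2) hold, however irregular $Y$ is. For the uniform metric and the metric distance function, with $W$ a box or a ball, $(\zeta_n,T_n)$ always converges weakly. The limit law in Theorem 5.1 then holds whenever $\bar\varepsilon$ is not a local minimum value of $\bar d$ on $W$.

EXAMPLE **5.4. Random disk.** As in [3, Example 5.5], let $X$ be a disk in $\mathbb R^2$ centred at the origin. Let its radius be uniform on $[0,1]$. Take $W=B_1(0)$, $p=2$ and the metric distance function. Then $\bar d(x)=|x|^2/2$ on $W$, and in terms of the radius $r=\sqrt{2\varepsilon}$,
$$\frac{dM}{dr}=\frac\pi6\,(-5+12r-4r^3-3r^4).$$
This polynomial is strictly concave on $[0,1]$, negative at $0$, and zero at $1$ with negative slope. So $M$ has a unique minimum point, at $r\approx0.46$, and the minimum is non-degenerate. All the conditions of Theorem 5.2 hold.

Write $\zeta(v)$ for the value of $\zeta$ on the circle of radius $v$. The set $G_2$ is empty. The last integral in (4.8) vanishes for radial functions, because $\int_{W\setminus\overline X}w\,dx=0$. Formula (5.2) gives
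$$\kappa=\frac{2\pi}{r^2}(1-r^2-r^3),\qquad T=\zeta(r)-\frac{2r}{1-r^2-r^3}\int_r^1\zeta(v)\,v\,dv.$$
Hence
$$\sqrt n\,\rho_{\rm H}(\overline X_n^*,\overline X)\to\frac2{1-r^2-r^3}\,\Big|\int_r^1\zeta(v)\,v\,dv\Big|\quad\text{in distribution}.$$
With a known threshold the limit would be $|\zeta(r)|/r$. Estimating the threshold cancels this boundary term and replaces it by an average of $\zeta$ outside $\overline X$.
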